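# Learning a Latent Space Without Its Decoder: Minimax Rates for Linear Encoders with Lipschitz Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Wu and Feng (2025) propose to learn the linear encoder $B$ of the model $x=F(B^\top x)+\epsilon$ without learning the nonlinear decoder $F$. We determine how much this can save. The data lie in the unit ball of $\mathbb R^p$, their law is unknown, the latent dimension is $r<p$, and $F$ is $L$-Lipschitz with $L\ge2$. An encoder is judged by its squared reconstruction error under the best decoder. For fixed $r$ and $L$, and residuals bounded by $\sigma$, the minimax risk from $n$ observations is of exact order $\sigma^2+n^{-\min(1,4/r)}$, uniformly in $p$. In the noiseless model, the parametric rate is therefore attainable if and only if $r\le4$. For $r\ge4$, the encoder in that model needs the square root of the sample size that the whole autoencoder needs. If the residuals have only a bounded moment of order $\alpha\ge2$, the rate acquires the term $(\sigma^\alpha/n)^{2/(r+\alpha)}$. We determine this second rate up to a factor $\ln n$, and show that the encoder of a globally fitted Lipschitz autoencoder attains it up to that factor.

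## 1. Introduction

Dimension reduction is often carried out before its use is known. A short code is stored, and the models that read it are trained later. At the first stage, the only requirement is that the code retain the information in the data.

Principal component analysis (PCA) uses a linear encoder and a linear decoder, whereas an autoencoder (AE) allows both to be nonlinear. Between them lies the model with a linear encoder and a nonlinear decoder, which keeps the code interpretable and still accommodates curved data (Girard and Iovleff, 2005; Pottier et al., 2026).

Tian, Wu and Feng (2025) view this model as a multiple response index model in which the response equals the input. They argue that the encoder can then be learned without the decoder. Their first-order Stein estimator has squared subspace error of order $rp/n$, up to a logarithm. The proof requires a known score function and noise that is uncorrelated with the score. Tian (2026) allows estimated scores, with noise independent of the input. These noise conditions fail when the response is the input itself (Section 2.3), so the unsupervised question is left open.

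Other guarantees for unsupervised encoders go through the decoder or through a dense sample. Liu et al. (2024), for example, bound the error of a whole AE on an $r$-dimensional manifold by $n^{-2/(r+2)}$, up to logarithms. Secant methods choose a projection that does not collapse differences of observations (Broomhead and Kirby, 2000; Hegde et al., 2015). Otto and Rowley (2022) extend such guarantees to unseen points when the sample is an $\varepsilon$-net, which takes order $\varepsilon^{-r}$ observations. Random projections need no data but use more than $r$ coordinates (Baraniuk and Wakin, 2009).

The closest result we know is discrete. Beretta, Harms and Koch (2025) show that the cost of selecting the $k$ relevant variables of a Boolean function grows like $2^{k/2}$, whereas the cost of learning the function grows like $2^k$. The reason is the birthday paradox: one pair of observations can refute a wrong choice. We use the same mechanism. Here, however, an encoder can fail at every spatial scale, and there is a continuum of encoders in arbitrary ambient dimension.

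In this work, we obtain the following minimax rates for squared reconstruction error. They hold for data in the unit ball, fixed $r$ and $L\ge2$, and every $p>r$. The first row is a standard benchmark.

| What is learned | Residual | Rate |
|---|---|---|
| Encoder and decoder | $\epsilon=0$ | $n^{-\min(1,2/r)}$ |
| Encoder | bounded by $\sigma$ | $\sigma^2+n^{-\min(1,4/r)}$ |
| Encoder | $L_\alpha$-norm at most $\sigma$, $2\le\alpha<\infty$ | $\sigma^2+n^{-\min(1,4/r)}+(\sigma^\alpha/n)^{2/(r+\alpha)}$, up to a factor $\ln n$ |

The lower bounds allow arbitrary measurable decoders, and the upper bounds use only $2L$-Lipschitz ones. Thus omitting the decoder gives a polynomial gain for $r\ge3$, but no method reaches the rate $rp/n$ over this class for $r\ge5$.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The set of $p\times m$ matrices with orthonormal columns is $\mathcal V_{p\times m}$. Positive constants $c,C$ may change between lines. They depend only on $r$, $L$ and, when it is finite, $\alpha$. Throughout,
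$$\rho_n=n^{-\min(1,4/r)}.$$

## 2. Reconstruction Model and Linear Encoders

### 2.1 Nonlinear Reconstruction Model

We observe i.i.d. copies $x_1,\dots,x_n$ of a vector $x\in\mathbb R^p$ satisfying
$$x=F(B^\top x)+\epsilon,\qquad B\in\mathcal V_{p\times r}.\tag{1}$$
The law $P$ of $x$, the matrix $B$ and the map $F$ are unknown.

The column space of $B$ is not identifiable in (1). For data in an $r$-dimensional plane, almost every encoder allows exact reconstruction. We therefore measure the information that an encoder $A$ loses:
$$R_\Lambda(A)=\inf_{G\text{ is }\Lambda\text{-Lipschitz}}\mathbb E\|x-G(A^\top x)\|^2,\qquad R_\infty(A)=\mathbb E\|x-\mathbb E(x\mid A^\top x)\|^2 .$$
Here $x$ is a fresh observation, and $R_\infty\le R_\Lambda$.

Subspace recovery implies small risk. Suppose $\|x\|\le1$, $F$ is $L$-Lipschitz and $\mathbb E\|\epsilon\|^2\le\sigma^2$. The decoder $z\mapsto F(V^\top z)$ gives
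$$R_L(A)^{1/2}\le\sigma+L\inf_{V\in\mathcal V_{r\times r}}\|B-AV\|_F.\tag{2}$$
Our noiseless lower bounds therefore also apply to the distance used by Tian, Wu and Feng.

### 2.2 Two Methods for Latent Space Estimation

The first method searches for an encoder that collapses no long secant of the sample. Put $\gamma=1/(8L)$ and $D=\lfloor4r/(3\gamma^2)\rfloor$. Fix a finite $\gamma/2$-net $\mathcal N$ of the unit ball of $\mathbb R^r$. For $W\in\mathbb R^{p\times r}$, a unit vector $v$ and $b\in\mathcal N$, define
$$U(W,v,b)=\Pi\{W+v(b-W^\top v)^\top\},$$
where $\Pi$ clips singular values at one. The vector $b$ is a guess of $B^\top v$. A pair $i<j$ *rejects* $W$ if
$$\|x_i-x_j\|>16\sigma\quad\text{and}\quad\|W^\top(x_i-x_j)\|\le6\gamma\|x_i-x_j\|.$$

**Algorithm 1: Secant Method**

*Require:* the sample, $r$, $L$, and a bound $\sigma$ on $\|\epsilon\|$.

1. Grow a tree from the root $W=0$. At each node $W$, find the lexicographically first pair $(i,j)$ that rejects it. If there is none, accept the node.
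2. Give each rejected node of depth less than $D$ the children $U(W,v,b)$, $b\in\mathcal N$, where $v=(x_i-x_j)/\|x_i-x_j\|$.
3. Take the first accepted node $W$ in a fixed ordering of the tree. **Return** a matrix $\widehat B\in\mathcal V_{p\times r}$ whose column space contains that of $W$, chosen by a fixed measurable rule.

The size of the tree is bounded in terms of $r$ and $L$. For fixed $r$ and $L$, the method therefore takes $O(n^2p)$ operations, although the constant is very large.

The second method fits an AE and discards its decoder. It does not use $\sigma$.

**Algorithm 2: Autoencoder Method**

*Require:* the sample, $r$, $L$, and $\alpha\in[2,\infty)$.

1. Minimize $\sum_i\|x_i-G(A^\top x_i)\|^\alpha$ over $A\in\mathcal V_{p\times r}$ and $L$-Lipschitz maps $G$.
2. **Return** the encoder $\widetilde B$ of any measurably chosen global minimizer.

### 2.3 Relationships to Stein's Method and PCA

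Suppose $x$ has a smooth positive density $f$ that decays fast enough for integration by parts. Its scores $s=-\nabla f/f$ and $T=\nabla^2f/f$ satisfy
$$\mathbb E\{s(x)x^\top\}=I_p,\qquad\mathbb E\{x^{(j)}T(x)\}=0$$
for every coordinate $x^{(j)}$. With response $x$ and exact scores, neither population Stein matrix depends on the data distribution. In particular, $\mathbb E\{s(x)\epsilon^\top\}=0$ is impossible in (1) when $r<p$, since Stein's lemma would then give $I_p$ rank at most $r$. Versions with estimated or regularized scores can behave differently. They are functions of the sample, so our lower bounds cover them.

PCA is inconsistent in (1). Give mass $1/2$ to $(0,0)$ and mass $1/4$ to each of $(\pm1/2,\sqrt3/2)$. The first coordinate is an exact encoder, with the $2$-Lipschitz decoder $z\mapsto(z,\sqrt3|z|)$. PCA selects the second coordinate, for which $R_\infty=1/8$.

## 3. Theoretical Analysis

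We work under three assumptions.

**Assumption 1.** We have $p>r\ge1$, and $\|x\|\le1$ almost surely.

**Assumption 2.** Model (1) holds with an $L$-Lipschitz map $F$, where $L\ge2$.

**Assumption 3.** The $L_\alpha$-norm of $\|\epsilon\|$ is at most $\sigma$, where $\alpha\in[2,\infty]$ and $\sigma\in[0,1]$.

Let $\mathcal P_\alpha(\sigma)$ be the class of laws satisfying these assumptions. Assumption 1 fixes the scale. Some lower limit on $L$ is needed, because $L=1$ and $\sigma=0$ force the data into an affine plane. Assumption 3 imposes no independence or distributional form on the residual.

### 3.1 Theoretical Guarantees for Bounded Residuals

**Theorem 1.** For every $n\ge1$ and every estimator $\widehat A$ with values in $\mathcal V_{p\times r}$,
$$\sup_{P\in\mathcal P_\infty(\sigma)}\mathbb E R_\infty(\widehat A)\ge c(\sigma^2+\rho_n).$$

**Theorem 2.** For every $n\ge1$, the output of Algorithm 1 satisfies
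$$\sup_{P\in\mathcal P_\infty(\sigma)}\mathbb E R_{2L}(\widehat B)\le C(\sigma^2+\rho_n).$$

For $r\ge4$, the example behind Theorem 1 has $n^2$ small clusters. Each consists of two parallel discs, separated along a common unknown direction. Random offsets make a single observation from a cluster uninformative about that direction. With probability at least one half, no cluster is observed twice.

For Theorem 2, we bound the risk of any encoder by a matching between pieces of the distribution that it collapses. The scales $t_k$ of the matched pairs satisfy one packing inequality, $\sum_kt_k^r\le C$, across all scales together. This is why there is no logarithm, even at the critical dimension $r=4$.

For comparison, we record the cost of learning both maps. It follows from standard nearest-neighbor arguments (see Györfi et al., 2002).

**Proposition 1.** Over $\mathcal P_\infty(0)$, the minimax value of $\mathbb E\|x-\widehat G(\widehat A^\top x)\|^2$ is of order $n^{-\min(1,2/r)}$. Here both $\widehat A\in\mathcal V_{p\times r}$ and the measurable map $\widehat G$ are estimated.

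**Remark 1.** In the noiseless model, squared error $\varepsilon^2$ costs order $\varepsilon^{-\max(2,r/2)}$ observations for the encoder and $\varepsilon^{-\max(2,r)}$ for the AE.

The constant in Theorem 1 depends on $r$. For Lipschitz decoders there is a version with an absolute constant, which also allows wider codes.

**Theorem 3.** Let $m\ge r$, $\Lambda\ge1$ and $p\ge10\Lambda^2m$. Every estimator $\widehat A$ with values in $\mathcal V_{p\times m}$ satisfies
$$\sup_{P\in\mathcal P_\infty(0)}\mathbb E R_\Lambda(\widehat A)\ge2^{-18}\,\frac{r}{m\Lambda^2}\,\rho_n .$$

**Remark 2.** Take $L=2$, $\Lambda=4$, $m=r$ and $p=160r$. Then risk at most $2^{-23}$ requires $n\ge2^{r/4}$. No sample size polynomial in $r$ and $p$ suffices for this fixed accuracy.

### 3.2 Theoretical Guarantees for Residuals with Finite Moments

A moment bound allows a small part of the data to have large residuals. That part can imitate the rare pairs that expose a bad encoder.

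**Theorem 4.** Let $2\le\alpha<\infty$ and $n\ge2$.

(a) Every estimator $\widehat A$ with values in $\mathcal V_{p\times r}$ satisfies
$$\sup_{P\in\mathcal P_\alpha(\sigma)}\mathbb E R_\infty(\widehat A)\ge c\Big\{\sigma^2+\rho_n+\Big(\frac{\sigma^\alpha}{n\ln n}\Big)^{2/(r+\alpha)}\Big\}.$$

(b) The output of Algorithm 2 satisfies
$$\sup_{P\in\mathcal P_\alpha(\sigma)}\mathbb E R_{2L}(\widetilde B)\le C\Big\{\sigma^2+\rho_n\ln n+\Big(\frac{\sigma^\alpha}{n}\Big)^{2/(r+\alpha)}\Big\}.$$

For $\sigma=0$ and $r\ge4$, the encoder of a fitted AE thus has risk $O(n^{-4/r}\ln n)$. By Proposition 1, the same AE has worst-case error at least $cn^{-2/r}$ with its own decoder. This advantage disappears in a distribution-free oracle inequality.

**Corollary 1.** Let $p>r\ge3$, $L\ge2$ and $n\ge2$. For a law $P$ on the unit ball, put $\mathrm{OPT}=\inf_{A\in\mathcal V_{p\times r}}R_L(A)$. Algorithm 2 with $\alpha=2$ satisfies
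$$\mathbb E R_{2L}(\widetilde B)\le C(\mathrm{OPT}+n^{-2/r}).$$
Conversely, for each $C_0\ge1$ there is $c_0>0$, depending only on $r$, $L$ and $C_0$, such that every estimator with values in $\mathcal V_{p\times r}$ has
$$\sup_P\{\mathbb E R_\infty(\widehat A)-C_0\,\mathrm{OPT}\}\ge c_0(n\ln n)^{-2/r}.$$

## 4. Discussion and Future Work

In the noiseless Lipschitz model, omitting the decoder halves the dimension that appears in the minimax rate. Bounded residuals add only $\sigma^2$. Under a moment bound, the gain can be lost up to logarithms.

Several questions remain. The bounds in Theorem 4 differ by a factor of at most order $\ln n$. Its examples have residuals whose size varies with position, so the rate may be better under homoscedastic noise. Our upper bounds allow the decoder twice the Lipschitz constant of $F$, and we have not determined the rate without such slack. The class also places no bound on the score, and smoother decoders or densities may permit faster rates. Finally, both algorithms establish attainability only: the first has large constants, and the second requires a global minimizer.

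# Supplementary Material: Proofs of Main Results

We use three classical facts.

- A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant (Kirszbraun, 1934).
- For nonnegative nonincreasing functions of disjoint groups of multinomial counts, the expectation of the product is at most the product of the expectations (Joag-Dev and Proschan, 1983).
- A polynomial of degree at most $\ell$ that is bounded by one in absolute value on $[-1,1]$ is bounded by $(|y|+\sqrt{y^2-1})^\ell$ at any real $y$ with $|y|\ge1$ (Rivlin, 1974).

## I. Proofs of the Upper Bounds

Write $\phi(u)=\min(u,u^2)$. For $\tau>0$, let $\mathcal T(\tau)$ be the set of numbers $1,\frac12,\frac14,\dots$ that exceed $\tau$.

### I.1 Three Lemmas

**Lemma 1.** Let $A\in\mathcal V_{p\times r}$. Starting from $W=0$, there can be at most $D$ consecutive updates $W\leftarrow U(W,v,b)$ that each satisfy $\|(W-A)^\top v\|\ge\gamma$ and $\|b-A^\top v\|\le\gamma/2$.

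*Proof.* We have the orthogonal decomposition
$$W+v(b-W^\top v)^\top-A=(I-vv^\top)(W-A)+v(b-A^\top v)^\top .$$
The map $\Pi$ is the Frobenius projection onto the operator-norm unit ball, a convex set containing $A$. Each update therefore lowers $\|W-A\|_F^2$ by at least $3\gamma^2/4$. The initial value is $r$. ∎

The next lemma is the main geometric step. Matching violated pairs is a standard idea in property testing (Fischer et al., 2002). We carry it out from coarse to fine scales in order to obtain part (b).

**Lemma 2.** Let $P\in\mathcal P_2(\sigma)$, $A\in\mathcal V_{p\times r}$ and $\tau>0$. Realize $x$ on an atomless probability space. There are finitely many pairwise disjoint events $E_k,E_k'$, with $\mathbb P(E_k)=\mathbb P(E_k')=w_k>0$, and scales $t_k\in\mathcal T(\tau)$, such that:

(a) for $\omega\in E_k$ and $\omega'\in E_k'$, the difference $d=x(\omega)-x(\omega')$ satisfies $\|d\|\ge t_k$ and $\|A^\top d\|\le5\gamma\|d\|$;

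(b) $\sum_kt_k^r\le C$;

(c) $R_{2L}(A)\le C(\sigma^2+\tau^2+\sum_kt_k^2w_k)$.

*Proof.* We may assume $\|x\|\le1$ everywhere.

*Cells.* Put $\eta=1/(16L)$. For $t\in\mathcal T(\tau)$, take nested partitions of $\mathbb R^r$ into cubes of side $\eta t/(2L\sqrt r)$. The *cell* of a cube $Q$ of scale $t$ is the event
$$\{B^\top x\in Q,\ \|\epsilon\|\le\eta t/4\}.$$
By (1), the values of $x$ on a cell have diameter at most $\eta t$. The cell of a subcube is contained in the cell of the cube. Only finitely many cells are nonempty.

Two cells of scale $t$ *conflict* if some difference $d$ of their values has $\|d\|\ge2t$ and $\|A^\top d\|\le\|d\|/(2L)$. Any other difference $d'$ between these cells satisfies $\|d'-d\|\le2\eta t\le\eta\|d\|$. Hence
$$\|d'\|\ge\tfrac{15}{16}\|d\|\ge t,\qquad\|A^\top d'\|\le\frac{9}{16L}\|d\|\le\frac{3}{5L}\|d'\|\le5\gamma\|d'\|.\tag{S1}$$

*Matching.* Process the scales in decreasing order. Call an outcome unused if it belongs to none of the events chosen so far. At scale $t$, repeat the following step while two conflicting cells both have unused parts of positive probability. Let $E_k$ be the whole unused part with the smaller probability. Let $E_k'$ be a subevent of the other unused part with the same probability, and set $t_k=t$.

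Each step exhausts a cell, so the process ends. Part (a) follows from (S1).

Let $Q_k$ be the cube whose cell contains $E_k$. After step $k$, no subcube of $Q_k$ has any unused outcome in its cell. Since the partitions are nested and later scales are no larger, the cubes $Q_k$ are pairwise disjoint. They meet the unit ball and have diameter at most one. Comparing volumes proves (b).

*Decoder.* At the end of each scale, mark the unused part of a cell of that scale as exceptional if it has probability zero. The exceptional outcomes form a null set, which we now ignore. Define
$$e=\max\Big\{\tau,\ \frac{4\|\epsilon\|}{\eta},\ \sum_kt_k\mathbf 1_{E_k\cup E_k'}\Big\}.$$
We claim that, for $d=x(\omega)-x(\omega')$,
$$\|d\|>4\max\{e(\omega),e(\omega')\}\quad\Longrightarrow\quad\|d\|\le2L\|A^\top d\|.\tag{S2}$$
Choose a power of two $t$ with $2t\le\|d\|<4t$. Then $\max\{e(\omega),e(\omega')\}<t\le1$, so $t\in\mathcal T(\tau)$. Both outcomes belong to cells of scale $t$ and are unused at the end of that scale. These cells then have unused parts of positive probability, so they do not conflict. This proves (S2).

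Round $e$ up to a power of two, denoted $\bar e$. The residual $\epsilon=x-F(B^\top x)$ is bounded, so $\bar e$ takes finitely many values. Go through them in increasing order. At each value, keep selecting outcomes $\omega$ with that value for which $x(\omega)$ is farther than $4\bar e(\omega)$ from all previously selected points. The selection is finite because $\bar e\ge\tau$.

By (S2), the map $A^\top x\mapsto x$ is well defined and $2L$-Lipschitz on the selected points. Extend it to a map $G$ on $\mathbb R^r$. Every $x(\omega)$ is within $4\bar e(\omega)\le8e(\omega)$ of a selected point, so
$$\|x-G(A^\top x)\|\le8(1+2L)e .$$
Finally, $\mathbb Ee^2\le\tau^2+16\sigma^2/\eta^2+2\sum_kt_k^2w_k$. This proves (c). ∎

**Lemma 3.** For $a\ge0$, put $\theta_a=\min\{1/2,\,2/(r+a)\}$. Every subfamily of the pairs in Lemma 2 satisfies
$$\sum t_k^2w_k\le C\Big(\sum t_k^aw_k^2\Big)^{\theta_a}.$$

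*Proof.* If $r+a\le4$, use the Cauchy–Schwarz inequality and $\sum t_k^{4-a}\le\sum t_k^r\le C$. Otherwise write
$$t_k^2w_k=(t_k^r)^{\theta_a}(t_k^aw_k^2)^{\theta_a}w_k^{1-2\theta_a},$$
and use Hölder's inequality with $\sum t_k^r\le C$ and $\sum w_k\le1$. ∎

### I.2 Proof of Theorem 2

We first check that some node is accepted. Almost surely, every sample difference $d$ satisfies $\|d\|\le L\|B^\top d\|+2\sigma$. If $\|d\|>16\sigma$, this gives $\|B^\top d\|\ge7\gamma\|d\|$. The direction $v$ of a pair rejecting $W$ therefore satisfies $\|(W-B)^\top v\|\ge\gamma$. Follow the branch on which $b$ is always nearest to $B^\top v$. By Lemma 1, it reaches an accepted node at depth at most $D$.

For the returned node, $\|W\|\le1$ and $W=\widehat B\widehat B^\top W$. Hence
$$\|W^\top d\|\le\|\widehat B^\top d\|\quad\text{for all }d.\tag{S3}$$

We now use the block argument for stable compression schemes of Bousquet et al. (2020). The tree has at most $N_0=\sum_{j=0}^D|\mathcal N|^j$ nodes, so its first rejecting pairs involve at most $2N_0$ indices. Fix $2N_0+1$ disjoint blocks of $2n'$ indices each, where $n'=\lfloor n/(4N_0+2)\rfloor$. If $n'=0$, the theorem follows from $R_{2L}\le1$.

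Some block contains none of the indices involved. Deleting it changes neither the first rejecting pair at any node nor the accepted nodes. Let $W_j$ and $\widehat B_j$ be computed without block $j$. It follows that
$$R_{2L}(\widehat B)\le\sum_jR_{2L}(\widehat B_j)\,\mathbf 1\{\text{no pair in block }j\text{ rejects }W_j\}.\tag{S4}$$

Condition on the data outside block $j$. Apply Lemma 2 to $\widehat B_j$ with $\tau=16\sigma+n^{-1/2}$, and put $\kappa=\sum_k\phi(n'w_k)$. Pairs with $n'w_k\ge1$ contribute at most $\kappa/n'$ to $\sum t_k^2w_k$. By Lemma 3, the others contribute at most $C(\kappa/n'^2)^{\theta_0}$. Since $n^{-2\theta_0}=\rho_n$ and $n'\ge cn$,
$$R_{2L}(\widehat B_j)\le C\{\sigma^2+(1+\kappa)\rho_n\}.$$

Generate block $j$ from independent outcomes of the space in Lemma 2. By part (a) and (S3), the block rejects $W_j$ if it hits both $E_k$ and $E_k'$ for some $k$. Using one half of the block for each event shows that it hits both with probability at least $(1-e^{-n'w_k})^2$. For $u\ge0$,
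$$1-(1-e^{-u})^2\le e^{-u}(1+u)\le e^{-\phi(u)/4},$$
because $u-\ln(1+u)\ge u^2/\{2(1+u)\}$. By negative association of the multinomial counts, the probability of no rejection is at most $e^{-\kappa/4}$.

Since $(1+\kappa)e^{-\kappa/4}$ is bounded, each term of (S4) has conditional expectation at most $C(\sigma^2+\rho_n)$. Summing over the blocks completes the proof. ∎

### I.3 Proof of Theorem 4(b)

For a list $S$ of points, let $\nu_j(S,W,t)$ be the largest number of disjoint pairs in $S$ whose differences satisfy $\|d\|\ge t$ and $\|W^\top d\|\le j\gamma\|d\|$. Put $\mathcal T=\mathcal T(n^{-1/2})$, so that $|\mathcal T|\le C\ln n$. The next lemma turns Lemma 1 into a covering bound, in the manner of Zhang (2002).

**Lemma 4.** Let $S,S'$ be independent samples of size $n\ge2$ from $P$. With probability at least $1-1/n$, for all $A\in\mathcal V_{p\times r}$ and $t\in\mathcal T$,
$$\nu_5(S',A,t)\le8\nu_7(S,A,t)+C\ln n .$$

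*Proof.* Draw a pooled list $Z$ of $2n$ points and split it uniformly into $S$ and $S'$. Condition on $Z$. Let $\mathcal W$ contain the matrices reachable from zero by at most $D$ updates along secant directions of $Z$. Then $|\mathcal W|\le n^C$.

Given $A$, keep updating along a secant direction $v$ with $\|(W-A)^\top v\|\ge\gamma$, using the $b$ nearest to $A^\top v$. By Lemma 1, this ends at some $W\in\mathcal W$ for which no such direction remains. For this $W$,
$$\nu_5(S',A,t)\le\nu_6(Z,W,t),\qquad\nu_6(S,W,t)\le\nu_7(S,A,t).$$

Now fix $W\in\mathcal W$, $t\in\mathcal T$ and a family of $\nu=\nu_6(Z,W,t)$ disjoint pairs attaining the maximum. If points were assigned to $S$ by fair coins, the number of these pairs inside $S$ would be binomial with parameters $(\nu,1/4)$. It would be below $\nu/8$ with probability at most $e^{-\nu/32}$. Conditioning on $|S|=n$ multiplies this bound by at most $2n+1$. A union bound over those $(W,t)$ with $\nu>C\ln n$ proves the lemma. ∎

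*Proof of Theorem 4(b).* Let $S$ be the sample, let $e_i$ be the norms of the fitted residuals, and put $\widehat\sigma^\alpha=n^{-1}\sum_ie_i^\alpha$. Since $(B,F)$ is feasible, $\mathbb E\widehat\sigma^\alpha\le\sigma^\alpha$.

A pair $(i,j)$ counted by $\nu_7(S,\widetilde B,t)$ satisfies $\|d\|\le\frac78\|d\|+e_i+e_j$. One of its residuals is therefore at least $t/16$. Thus
$$\sum_{t\in\mathcal T}t^\alpha\nu_7(S,\widetilde B,t)\le\sum_i\ \sum_{t\in\mathcal T,\ t\le16e_i}t^\alpha\le Cn\widehat\sigma^\alpha.\tag{S5}$$
With an independent sample $S'$, define
$$\Delta=\mathbb E\Big[\max_{t\in\mathcal T}\{\nu_5(S',\widetilde B,t)-8\nu_7(S,\widetilde B,t)\}_+\ \Big|\ S\Big].$$
The maximum is at most $n$, so Lemma 4 gives $\mathbb E\Delta\le C\ln n$.

Condition on $S$ and apply Lemma 2 to $\widetilde B$ with $\tau=n^{-1/2}$. Let $N_k,N_k'$ count the outcomes of $S'$ in $E_k,E_k'$. We claim that
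$$\mathbb E\min(N_k,N_k')\ge c\,\phi(nw_k).$$
To see this, put $g=\max(1,\lfloor nw_k\rfloor)\le n/2$ and form $g$ pairs of disjoint groups, each group of size $\lfloor n/(2g)\rfloor\ge n/(4g)$. In each pair, the first group hits $E_k$ and the second hits $E_k'$ with probability at least $c\min(1,nw_k)^2$. The claim follows because $g\min(1,nw_k)^2\ge\phi(nw_k)/2$.

By Lemma 2(a), for every $t\in\mathcal T$,
$$\sum_{k:\,t_k=t}\phi(nw_k)\le C\{\nu_7(S,\widetilde B,t)+\Delta\}.\tag{S6}$$
We bound $\sum t_k^2w_k$ by splitting the scales into two groups.

First take the scales with $\nu_7(S,\widetilde B,t)\le\Delta$. By (S6), pairs with $nw_k\ge1$ contribute at most $C\sum_tt^2\Delta/n\le C\Delta/n$. By Lemma 3, the other pairs contribute at most $C(|\mathcal T|\Delta/n^2)^{\theta_0}$.

On the remaining scales, (S5) and (S6) give $\sum t_k^\alpha\phi(nw_k)\le Cn\widehat\sigma^\alpha$. Pairs with $nw_k\ge1$ contribute at most $(\sum t_k^\alpha w_k)^{2/\alpha}\le C\widehat\sigma^2$, where the sum is over those pairs. By Lemma 3, the others contribute at most $C(\widehat\sigma^\alpha/n)^{\theta_\alpha}$.

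Lemma 2(c) and Jensen's inequality now give
$$\mathbb ER_{2L}(\widetilde B)\le C\{\sigma^2+\rho_n\ln n+(\sigma^\alpha/n)^{\theta_\alpha}\}.$$
If $\theta_\alpha=2/(r+\alpha)$, this is the claim. Otherwise $\theta_\alpha=1/2$, and the last term is at most $\sigma^2+1/n$. ∎

## II. Proofs of the Lower Bounds

### II.1 The Cluster Construction

Let $H\subset\mathbb R^p$ be an $r$-dimensional subspace. Let $\{\xi_v:v\in\mathcal U\}$ be $J$ independent random vectors with $\|\sum_v\xi_v\|\le M$. We call $v$ a *type*. Assume that each type has a matrix $B_v\in\mathcal V_{p\times r}$ such that
$$\|B_v^\top d\|\ge\frac{\|d\|}{\sqrt2}\ \text{ for }d\in H,\qquad\|B_v^\top d\|\ge\frac{\|d\|}{2}\ \text{ for }d\in\operatorname{supp}\xi_v-\operatorname{supp}\xi_v.\tag{S7}$$

For an integer $K\ge1$, choose centers $z_0=0,z_1,\dots,z_K$ in $H$, of norm at most $1/2$ and at pairwise distances at least $K^{-1/r}/4$. They exist because, by volume, a maximal such set has at least $2^rK$ points. Put
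$$h=\frac{K^{-1/r}}{32M}.$$

To place a *cluster* of type $v$ at $z_k$, $k\ge1$, draw an independent offset $a_k$ distributed as $\sum_{v'\ne v}\xi_{v'}$. The cluster is the law $Q_k$ of $z_k+h(a_k+\xi_v)$, with $a_k$ held fixed. It is supported within $K^{-1/r}/32$ of $z_k$, and hence in the unit ball. Write $R_\Lambda(A;\xi_v)$ for the risk under the law of $\xi_v$.

**Lemma 5.** Let $P$ be a mixture of $\delta_0$ and such clusters, at most one at each center.

(a) After averaging over the offset, the law of one draw from $Q_k$ does not depend on its type.

(b) For each $v$, model (1) holds with encoder $B_v$ and a $2$-Lipschitz decoder. The residual is zero at the origin and on clusters of type $v$, and has norm at most $K^{-1/r}$ on the other clusters.

(c) If the clusters of type $v$ have total weight $w$, then $R_\Lambda(A)\ge wh^2R_\Lambda(A;\xi_v)$ for every $A$ and every $\Lambda\le\infty$.

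*Proof.* For (a), the averaged law is that of $z_k+h\sum_{v'}\xi_{v'}$.

For (b), consider the set formed by the origin, the supports of the clusters of type $v$, and the centers of the other clusters. A difference between points attached to distinct centers makes an angle of at most $\arcsin(1/4)<15^\circ$ with a vector in $H$. By (S7), its angle with the column space of $B_v$ is at most $60^\circ$. Differences within a cluster are covered directly by (S7). Thus $B_v^\top$ has a $2$-Lipschitz inverse on this set, which we extend to $\mathbb R^r$. On the other clusters the residual is at most $3K^{-1/r}/32$.

For (c), allow a separate decoder on each cluster. Translation does not change the risk, and dilation by $h$ multiplies it by $h^2$. ∎

**Lemma 6.** Suppose that for every $A\in\mathcal V_{p\times m}$, at least $\beta J$ types satisfy $R_\Lambda(A;\xi_v)\ge c_1$. Then every estimator with values in $\mathcal V_{p\times m}$ has
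$$\sup_{P\in\mathcal P_\infty(0)}\mathbb ER_\Lambda(\widehat A)\ge\frac{\beta c_1}{2048M^2}\,\rho_n .$$

*Proof.* Let $K\le n^2$ and draw $v$ uniformly. Place $K$ clusters of type $v$, each of weight $1/(n\sqrt K)$, and put the remaining mass at the origin. By Lemma 5(b), the resulting law belongs to $\mathcal P_\infty(0)$.

The probability that some cluster is sampled twice is at most $\binom n2K/(n^2K)\le1/2$. Conditional on no repetition, the sample is independent of $v$, by Lemma 5(a) and the independence of the offsets. Hence $R_\Lambda(\widehat A;\xi_v)\ge c_1$ with probability at least $\beta/2$. By Lemma 5(c), the average risk is at least
$$\frac\beta2\cdot\frac{\sqrt K}{n}\,h^2c_1=\frac{\beta c_1}{2048M^2}\cdot\frac{K^{1/2-2/r}}{n}.$$
Take $K=1$ if $r\le4$, and $K=n^2$ otherwise. ∎

### II.2 Proof of Theorem 1

Work in $\mathbb R^{r+1}\subset\mathbb R^p$, and take orthogonal complements within that space. Let $H=e_{r+1}^\perp$. Choose a finite set $\mathcal U$ of unit vectors such that every direction is within angle $\arctan(1/8)$ of one of them. Its size $J$ depends only on $r$. Define
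$$\xi_v=\chi v+\zeta,$$
where $\chi$ is a fair sign and $\zeta$ is independent and uniform on the ball of radius $1/4$ in $v^\perp$. We may take $M=2J$.

To check (S7), choose the sign of $e_{r+1}$ so that its angle with $v$ is at most $90^\circ$. Rotate $v$ by $45^\circ$ toward it, in a plane containing both. The resulting vector $u_v$ is within $45^\circ$ of $\pm e_{r+1}$. Let $B_v$ span $u_v^\perp$. Vectors in $H$ or $v^\perp$ make an angle of at least $45^\circ$ with the line through $u_v$. A difference between the two discs supporting $\xi_v$ is within $\arctan(1/4)<15^\circ$ of $\pm v$, so its angle with that line is at least $30^\circ$. This proves (S7).

For any $A\in\mathcal V_{p\times r}$, the kernel of $A^\top$ meets $\mathbb R^{r+1}$ nontrivially. It therefore contains a vector $v+g$ with $v\in\mathcal U$, $g\perp v$ and $\|g\|\le1/8$. Let $v(A)$ be the first such type in a fixed ordering. For this type, $A^\top\xi_v$ is a function of $y=\zeta-\chi g$.

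Given either sign, $y$ is uniform on a ball of radius $1/4$ in $v^\perp$ that contains the centered ball of radius $1/8$. The event $\|y\|\le1/8$ has probability $2^{-r}$, and on it $\chi=v^\top\xi_v$ is a fair sign given $y$. Hence
$$R_\infty(A;\xi_{v(A)})\ge2^{-r}.\tag{S8}$$
Lemma 6 with $\beta=1/J$ gives the lower bound $c\rho_n$.

For the other term, let $x$ be uniform on the ball of radius $\sigma$ in $\mathbb R^{r+1}$, and take $F=0$. If $u\in\mathbb R^{r+1}$ is a unit vector with $A^\top u=0$, then $u^\top x$ is symmetric given $A^\top x$. Thus, for every $A$,
$$R_\infty(A)\ge\mathbb E(u^\top x)^2=\frac{\sigma^2}{r+3}.\tag{S9}$$
The larger of the two lower bounds is at least half their sum. ∎

### II.3 Proof of Theorem 3

Put $J=\lceil8\Lambda^2m/r\rceil\le9\Lambda^2m/r$. Since $(J+1)r\le p$, there are matrices $V_0,\dots,V_J\in\mathcal V_{p\times r}$ with mutually orthogonal column spaces. Let $H$ be the column space of $V_0$. For $v=1,\dots,J$, let $\xi_v$ be uniform on the unit sphere of the column space of $V_v$. Then $M=\sqrt J$, and (S7) holds with $B_v=(V_0+V_v)/\sqrt2$.

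For $A\in\mathcal V_{p\times m}$,
$$\sum_v\mathbb E\|A^\top\xi_v\|^2=\frac1r\sum_v\|A^\top V_v\|_F^2\le\frac mr .$$
At least half the types therefore have $\mathbb E\|A^\top\xi_v\|^2\le1/(4\Lambda^2)$. For such a type and any $\Lambda$-Lipschitz $G$,
$$\|\xi_v-G(A^\top\xi_v)\|_{L_2}\ge\|\xi_v-G(0)\|_{L_2}-\tfrac12\ge\tfrac12 .$$
Apply Lemma 6 with $\beta=1/2$ and $c_1=1/4$. ∎

### II.4 Proof of Proposition 1

For the lower bound, use the centers in $H\subset\mathbb R^{r+1}$ with $K\le n$. Move each $z_k$, $k\ge1$, by an independent vector uniform on the ball of radius $K^{-1/r}/32$ in $\mathbb R^{r+1}$. Give each resulting point mass $1/(2n)$, and put the rest at the origin. All secants are within $15^\circ$ of $H$, so the law belongs to $\mathcal P_\infty(0)$.

Each of the $K$ points is unobserved with probability at least $1/2$. It is then still uniform on its ball given the sample. By (S9), every pair $(\widehat A,\widehat G)$ has average error at least $cK^{1-2/r}/n$. Take $K=1$ or $K=n$.

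For the upper bound, run Algorithm 1 with $\sigma=0$. By acceptance and (S3), there is a $2L$-Lipschitz decoder that reconstructs all observations exactly. Its error at a fresh point is at most $C\min_i\|B^\top(x-x_i)\|$.

Among the $n+1$ latent points, let $d_i$ be the distance from the $i$th to its nearest neighbor. The open balls of radii $d_i/2$ are disjoint, so $\sum_id_i^r\le4^r$. Exchangeability gives $\mathbb Ed_i^r\le4^r/(n+1)$. Jensen's inequality for $r\ge2$, and $d_i\le2$ for $r=1$, yield $\mathbb Ed_i^2\le Cn^{-\min(1,2/r)}$. ∎

### II.5 Proof of Theorem 4(a)

We add a few heavier clusters of the other types. Their weights are chosen by Poisson moment matching, as in Wu and Yang (2019) and Canonne et al. (2022). By Lemma 5(a), the first moments need not match.

**Lemma 7.** Let $\ell\ge2$ be an integer and $0<\lambda\le1/(33\ell)$. There are nonnegative measures $\pi_0,\pi_1$ on $(0,\ell/11]$ such that $\pi_1\ge\delta_\lambda$, the measure $\pi_0+\pi_1-\delta_\lambda$ has mass at most one and first moment at most $99\ell\lambda^2$, and
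$$\sum_{j\ge2}|q_{1j}-q_{0j}|\le2^{1-\ell},\qquad q_{ij}=\int e^{-y}\frac{y^j}{j!}\,\pi_i(dy).$$

*Proof.* Put $a=1/(11\ell)$ and $b=\ell/11$. Under the affine map from $[a,b]$ to $[-1,1]$, the image of $\lambda$ has modulus between $1$ and $(\ell^2+1)/(\ell^2-1)$. Every polynomial $g$ of degree at most $\ell$ therefore satisfies
$$|g(\lambda)|\le\Big(\frac{\ell+1}{\ell-1}\Big)^\ell\sup_{[a,b]}|g|\le9\sup_{[a,b]}|g|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[a,b]$, of total variation at most $9$, with $\int g\,d\mu=g(\lambda)$ for all such $g$. Set
$$\pi_0(dy)=\lambda^2y^{-2}\mu_+(dy),\qquad\pi_1(dy)=\delta_\lambda(dy)+\lambda^2y^{-2}\mu_-(dy).$$
The bounds on the mass and first moment follow from $9\lambda^2/a^2\le1$ and $9\lambda^2/a=99\ell\lambda^2$.

The moments of $\pi_0$ and $\pi_1$ of orders $2,\dots,\ell+2$ agree. Expanding $e^{-y}$ and collecting powers of $y$ gives
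$$\sum_{j\ge2}|q_{1j}-q_{0j}|\le2\sum_{i>\ell}\frac{(2b)^i}{i!}\le2\sum_{i>\ell}\Big(\frac{2e}{11}\Big)^i\le2^{1-\ell}.\qquad∎$$

*Proof of Theorem 4(a).* Put $t=\{\sigma^\alpha/(n\ln n)\}^{1/(r+\alpha)}\le1$. Since $\mathcal P_\infty(\sigma)\subset\mathcal P_\alpha(\sigma)$, Theorem 1 proves the claim if $t\le\sigma$, if $t^2\le\rho_n$, or if $n$ is bounded by a constant. We may therefore assume that $n$ is large and
$$n\ln n\le t^{-r}\le n^2.$$
It remains to prove the lower bound $ct^2$.

*The prior.* Use the $J$ types of Section II.2, and set
$$K=\lceil3600Jt^{-r}\rceil,\qquad\lambda=n/K,\qquad\ell=\lceil3\log_2n\rceil\le6\ln n.$$
Then $\lambda\le1/(33\ell)$ and $K2^{-\ell}\le7200J/n$.

Draw a distinguished type $v$ uniformly. Independently at each of the $K$ centers, draw a type and an intensity $y_k$ as follows. Type $v$ receives the intensity measure $\pi_1/(2J)$, and each other type receives $\pi_0/(2J)$. These measures have total mass at most one. With the remaining probability, set $y_k=0$. Draw the offsets as before, and let $P$ be the normalization of
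$$\Xi=2n\delta_0+\sum_ky_kQ_k.$$

Given $v$, the expected sum of all the $y_k$ is at most $2n$. The expected sum over types other than $v$ is at most $50\ell\lambda n$. The number of clusters of type $v$ with intensity $\lambda$ is binomial with parameters $(K,1/(2J))$. By the Markov and Chernoff inequalities, for large $n$ the following event $\mathcal G$ has probability at least $1-1/(8J)$:
$$\sum_ky_k\le48Jn,\qquad\sum_{\text{type}\ne v}y_k\le1200J\ell\lambda n,\qquad\sum_{\text{type}=v}y_k\ge\frac n{4J}.$$

On $\mathcal G$, type $v$ has weight at least $1/(200J^2)$, and the other types have weight at most $600J\ell\lambda$. By Lemma 5(b),
$$\mathbb E\|\epsilon\|^\alpha\le600J\ell nK^{-1-\alpha/r}\le t^{r+\alpha}n\ln n=\sigma^\alpha.$$
Thus $P\in\mathcal P_\alpha(\sigma)$ on $\mathcal G$.

*Indistinguishability.* Observe a Poisson process with intensity $\Xi$, without conditioning on $\mathcal G$. Fix a center. Let $\Gamma_{v',j}$ be the law of $j$ draws from a cluster of type $v'$ at that center, averaged over the offset. Given $v$, the law of the observations there, restricted to $j$ points, is
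$$\frac1{2J}\Big\{q_{0j}\sum_{v'}\Gamma_{v',j}+(q_{1j}-q_{0j})\Gamma_{v,j}\Big\}.$$
For $j=0$ there is also the contribution of $y_k=0$, which does not depend on $v$.

Neither $\Gamma_{v,0}$ nor $\Gamma_{v,1}$ depends on $v$. By Lemma 7, changing $v$ alters the law at one center by at most $2^{-\ell}$ in total variation. The centers are independent, so it alters the law of the whole process by at most $K2^{-\ell}$.

*Conclusion.* Order the Poisson points at random and apply $\widehat A$ to the first $n$. Return a fixed matrix if there are fewer than $n$, an event of probability at most $e^{-n/4}$. The total variation bound gives
$$\mathbb P\{v(\widehat A)=v\}\ge1/J-K2^{-\ell}.$$
For large $n$, with probability at least $1/(2J)$ three things hold together: $\mathcal G$ occurs, there are at least $n$ points, and $v(\widehat A)=v$. On that event, (S8) and Lemma 5(c) give $R_\infty(\widehat A)\ge ch^2\ge ct^2$.

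Given $\Xi$ and that there are at least $n$ points, the first $n$ are i.i.d. from $P$. Hence the supremum of the expected risk over $\mathcal P_\alpha(\sigma)$ is at least $ct^2$. ∎

### II.6 Proof of Corollary 1

Apply Theorem 4(b) with $\alpha=2$ and $\sigma^2$ decreasing to $\mathrm{OPT}$, or with $\sigma=1$ if $\mathrm{OPT}=1$. We have
$$(\sigma^2/n)^{2/(r+2)}=(\sigma^2)^{2/(r+2)}(n^{-2/r})^{r/(r+2)}\le\sigma^2+n^{-2/r},$$
and $\rho_n\ln n\le Cn^{-2/r}$ for $r\ge3$. This proves the upper bound.

For the converse, apply Theorem 4(a) with $\alpha=2$ and $\sigma^2=\beta(n\ln n)^{-2/r}$, where $0<\beta<1$. Every law in $\mathcal P_2(\sigma)$ has $\mathrm{OPT}\le\sigma^2$. The supremum in the corollary is therefore at least
$$\{c\beta^{2/(r+2)}-C_0\beta\}(n\ln n)^{-2/r}.$$
The factor in braces is positive for sufficiently small $\beta$. ∎
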